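# Maximizing quasiconvex functions on closed convex sets: a direct proof of the reduction to extreme points and extreme directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán, Flores-Bazán and Vera showed that the supremum of a quasiconvex function on a closed convex subset of $\mathbb{R}^n$ can be computed from the extreme points and extreme directions of one line-free section, under a domination assumption along the lines of the set. We give a short, self-contained proof. It uses no representation theorem, no separating or supporting hyperplane and no relative interior. The assumption has to include the zero direction, as it does in the original proof; two examples show why.

**Key words** Quasiconvexity; Maximization problem; Extreme point; Extreme direction; Recession cone.

**Mathematics subject classification 2010** 90C26; 52A20

## 1 Introduction

A quasiconvex function on a segment is largest at an end point. The main theorem of Flores-Bazán, Flores-Bazán and Vera [4, Theorem 3.4] extends this fact to closed convex sets in $\mathbb{R}^n$, which may contain lines, under Assumption (A) below. It builds on work of Hirsch and Hoffman [6] and Veinott [11].

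The proof in [4] quotes two results: the Hirsch–Hoffman decomposition, and the generation of a pointed closed convex cone by its extreme directions. The most economical earlier route we know replaces both by Klee's theorem [8], which says that a line-free closed convex set is the convex hull of its extreme points and extreme rays. Either way, the difficulty lies in what is quoted. The standard proofs of Klee's theorem, see [9, Theorems 18.4 and 18.5] and [10, Section 1.4], rely on relative interiors, supporting hyperplanes, the passage of extremality from a face to the whole set, and a lemma on chords obtained by separation.

We need none of these tools, and we never represent a point by extreme elements. Among the points of a line-free section that are at least as good as a given one, we choose one whose space of two-sided feasible directions has least dimension. Three short steps show that this point already has the required form.

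The ingredients have precedents. The choice imitates the linear programming device of making as many constraints active as possible [1, Chapter 2]. Moving to both ends of a chord is the basic step in the proofs of Klee's theorem, and in Kaibel's elementary argument for polyhedral cones [7]. The two-sided feasible directions describe the smallest face containing a point, a notion studied by Dubins [3]; see Díaz Millán and Roshchina [2, Propositions 2.4 and 2.9], of which (4) below is a variant. Smallest faces are used in [5], together with Minkowski's theorem, to shorten another proof about extreme points. Our second step is the standard reason why a closed pointed cone cannot totally order a plane. Our contribution is to combine these into a direct proof.

Section 2 fixes the notation. Section 3 has two subsections: the first proves the theorem, and the second contains consequences and examples.

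## 2 Basic definitions and preliminaries

Let $C\subseteq\mathbb{R}^n$ be convex. A function $f:C\to\overline{\mathbb{R}}\doteq\mathbb{R}\cup\{\pm\infty\}$ is *quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $x,y\in C$ and $z\in[x,y]$. The set $\operatorname{ext}C$ of *extreme points* consists of the points of $C$ that are not midpoints of two distinct points of $C$. For a convex cone $P$, the set $\operatorname{extd}P$ of *extreme directions* consists of those $v\in P\setminus\{0\}$ for which $v=q_1+q_2$, with $q_1,q_2\in P$, forces $q_1,q_2\in\mathbb{R}_+v$.

The *recession cone* $C^\infty$ is the set of limits of sequences $t_kx_k$ with $t_k\downarrow0$ and $x_k\in C$. If $C$ is closed, then for every $y\in C$,

$$C^\infty=\{v\in\mathbb{R}^n:\ y+tv\in C\ \ \forall\,t>0\}. \tag{1}$$

Indeed, $t_kx_k\to v$ gives $y+tv=\lim_k\,[(1-tt_k)y+tt_kx_k]\in C$. For the converse take $x_k=y+kv$ and $t_k=1/k$. By (1), $C^\infty$ is a closed convex cone and $C+C^\infty=C$.

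For a nonempty closed convex set $K\subseteq\mathbb{R}^n$, put

$$L\doteq K^\infty\cap(-K^\infty),\qquad M\doteq K\cap L^\perp .$$

Then $L$ is a subspace, $M$ is closed and convex, and

$$K=L+M,\qquad M^\infty\cap(-M^\infty)=\{0\}. \tag{2}$$

The first equality follows from $K+L=K$ by orthogonal projection, and the second from $M^\infty\subseteq K^\infty\cap L^\perp$.

In [4], $L$ is introduced as the direction space $L'$ of an extreme affine subspace $a+L'$ of $K$. This is the same space: $L'\subseteq L$ by (1), and $L\subseteq L'$ because $a$ is the midpoint of $a\pm l\in K$ for each $l\in L$.

## 3 Maximizing quasiconvex functions

With $K$, $L$ and $M$ as above, set

$$Z\doteq\operatorname{ext}M+\big((\operatorname{extd}M^\infty)\cup\{0\}\big)\subseteq M .$$

### 3.1 Reduction to extreme points and extreme directions

The hypothesis compares the translates of $Z$ along $L$.

**Assumption (A):** For some $l_0\in L$,

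$$f(l+z)\le f(l_0+z)\qquad\forall\,l\in L,\ \ \forall\,z\in Z .$$

In [4] this inequality is displayed for $z=e+v$ with $e\in\operatorname{ext}M$ and $v\in\operatorname{extd}M^\infty$. The case $v=0$ is also meant: it is used there in the proof of Theorem 3.4 and in Examples 3.5 and 3.7. Without it the theorem is false, see Example 3.5 below.

Equality (3) in the next statement is [4, Theorem 3.4], with infinite values of $f$ now allowed.

**Theorem 3.1.** *Let $K\subseteq\mathbb{R}^n$ be nonempty, closed and convex, and let $f:K\to\overline{\mathbb{R}}$ be quasiconvex.*

(*a*) *For every $l\in L$ and $m\in M$ there is $z\in Z$ with $f(l+m)\le f(l+z)$.*

(*b*) *Under Assumption* (A),

$$\sup_{x\in K}f(x)=\sup_{z\in Z}f(l_0+z), \tag{3}$$

*and if one of these suprema is achieved, so is the other.*

*Proof.* (*a*): For $y\in M$, set

$$V(y)\doteq\{d\in\mathbb{R}^n:\ y\pm\varepsilon d\in M\ \text{ for some }\varepsilon>0\}.$$

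This is a subspace, being the cone generated by the symmetric convex set $(M-y)\cap(y-M)$. It equals $\{0\}$ exactly when $y\in\operatorname{ext}M$. Moreover,

$$0\ne d\in V(y),\ \ e\text{ an end point of }M\cap(y+\mathbb{R}d)\ \Longrightarrow\ V(e)\subsetneq V(y). \tag{4}$$

Indeed, $y=\lambda e+(1-\lambda)y'$ for some $y'\in M$ and $\lambda\in\,]0,1[$, so $e\pm\varepsilon u\in M$ implies $y\pm\lambda\varepsilon u\in M$. The inclusion is strict because $d\notin V(e)$.

Among all $z\in M$ with $f(l+z)\ge f(l+m)$, choose one for which $\dim V(z)$ is least. We show that $z\in Z$.

*Step 1: $V(z)\subseteq M^\infty\cup(-M^\infty)$.* If $d\in V(z)$ lies in neither cone, then $M\cap(z+\mathbb{R}d)$ is a bounded closed segment, by (1). By quasiconvexity, one of its end points $e$ satisfies $f(l+e)\ge f(l+z)$. In view of (4), this contradicts the choice of $z$.

*Step 2: $\dim V(z)\le1$.* Suppose that $d_1,d_2\in V(z)$ are linearly independent. After changing signs if necessary, $d_1\in M^\infty$ and $d_2\in-M^\infty$. By Step 1 these two closed cones cover $[d_1,d_2]$. Being connected, the segment contains a point of both. That point is $0$ by (2), contrary to independence.

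*Step 3: $z\in Z$.* If $V(z)=\{0\}$, then $z\in\operatorname{ext}M\subseteq Z$. Otherwise $V(z)=\mathbb{R}d$ with $d\in M^\infty$ and $-d\notin M^\infty$, so $M\cap(z+\mathbb{R}d)$ is a half-line $e+\mathbb{R}_+d$. By (4), $V(e)=\{0\}$. Thus $e\in\operatorname{ext}M$, and $v\doteq z-e$ is a positive multiple of $d$. If $v=q_1+q_2$ with $q_1,q_2\in M^\infty$, then

$$z+q_1\in M\qquad\text{and}\qquad z-q_1=e+q_2\in M .$$

Hence $q_1\in V(z)\cap M^\infty=\mathbb{R}_+v$, and likewise for $q_2$. So $v\in\operatorname{extd}M^\infty$ and $z=e+v\in Z$.

(*b*): Given $x\in K$, write $x=l+m$ by (2). Part (*a*) and Assumption (A) give $z\in Z$ with

$$f(x)\le f(l+z)\le f(l_0+z).$$

Since $l_0+Z\subseteq K$, both assertions follow. □

**Remark 3.2.** Quasiconvexity is used only in Step 1. It is therefore enough that, whenever a line meets a section $l+M$ in a bounded segment $[a,b]$, one has $f\le\max\{f(a),f(b)\}$ on $[a,b]$. No inequality on its subsegments is needed.

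### 3.2 Consequences and the role of the assumption

The second reduction theorem of the same paper, [4, Theorem 3.11], follows at once.

**Corollary 3.3.** *Let $K\subseteq\mathbb{R}^n$ be a nonempty closed convex set without lines, and let $f:K\to\overline{\mathbb{R}}$ be quasiconvex. If $f(e+v)\le f(e)$ for all $e\in\operatorname{ext}K$ and $v\in\operatorname{extd}K^\infty$, then*

$$\sup_{x\in K}f(x)=\sup_{e\in\operatorname{ext}K}f(e).$$

*Proof.* Here $L=\{0\}$ and $M=K$. For $x\in K$, Theorem 3.1(*a*) gives $e\in\operatorname{ext}K$ and $v\in(\operatorname{extd}K^\infty)\cup\{0\}$ with $f(x)\le f(e+v)\le f(e)$. □

The decomposition of Klee [8] and Hirsch and Hoffman [6], which is the starting point in [4], now becomes a consequence.

**Corollary 3.4.** *Every nonempty closed convex set $K\subseteq\mathbb{R}^n$ satisfies*

$$K=L+\operatorname{conv}Z=L+\operatorname{conv}(\operatorname{ext}M)+M^\infty .$$

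*Proof.* Let $f$ be $0$ on the convex set $L+\operatorname{conv}Z$ and $1$ on the rest of $K$. This function is quasiconvex, so it vanishes on $K$ by Theorem 3.1(*a*). That proves the first equality. The second follows from $\operatorname{conv}Z\subseteq\operatorname{conv}(\operatorname{ext}M)+M^\infty\subseteq M$. □

It remains to justify the inclusion of $v=0$ in Assumption (A). Denote by (A′) the weaker condition in which the inequality is required only for $z\in\operatorname{ext}M+\operatorname{extd}M^\infty$.

**Example 3.5.** In both cases below $L=\mathbb{R}\times\{0\}$, the function $f$ is quasiconvex, and (A′) holds with $l_0=0$. Yet the two sides of (3) are $+\infty$ and $0$.

(*a*) As in [4, Example 3.5], let $K=\mathbb{R}\times[0,1]$ and $f(x_1,x_2)=x_1$. Then $Z=\{(0,0),(0,1)\}$, and (A′) is vacuous because $M^\infty=\{0\}$.

(*b*) Let $K=\mathbb{R}\times\mathbb{R}_+$ and

$$f(x_1,x_2)=\begin{cases}|x_1|,&\text{if }x_2=0,\\ 0,&\text{if }x_2>0.\end{cases}$$

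Each nonempty sublevel set is an open half-plane together with an interval of its boundary, so it is convex. Here $Z=\{0\}\times\mathbb{R}_+$, and both sides of the inequality in (A′) vanish.

The first example has no extreme direction, and the second function is not lower semicontinuous. When both defects are excluded, (A′) suffices.

**Proposition 3.6.** *Let $K$ and $f$ be as in Theorem 3.1. If $f$ is lower semicontinuous on $K$, $\operatorname{extd}M^\infty\neq\emptyset$ and* (A′) *holds, then* (3) *is valid.*

*Proof.* Let $\beta$ be the right-hand side of (3). By Theorem 3.1(*a*), it suffices to show that $f\le\beta$ on $L+Z$. By (A′), $f(l+e+v)\le\beta$ for all $l\in L$, $e\in\operatorname{ext}M$ and $v\in\operatorname{extd}M^\infty$. Fix one such $v$. Since $tv\in\operatorname{extd}M^\infty$ for every $t>0$, we also get

$$f(l+e)\le\liminf_{t\downarrow0}f(l+e+tv)\le\beta .\qquad\square$$
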